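# Sharp Limits of Componentwise Smoothing for Mathematical Programs with P-Matrix Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\theta(x)=c^Ty(x)$, where $y(x)$ solves a given parametric P-matrix linear complementarity problem of order $m$. Smoothing each complementarity condition by a convex approximation of the plus function produces a function with uniform error $E$ and Euclidean gradient Lipschitz constant $L$. Let $D$ be the diameter of the set of gradients attached to the complementary bases. We determine, up to absolute constants, the value of $EL/D^2$ that the best such smoothing can guarantee. The answer involves a sensitivity number $\sigma$, which is at most $m$ for triangular matrices. Over instances with $\sigma\le S$, where $S\ge m\ge3$, the order is $S$ for P-matrices, and Fischer-Burmeister smoothing with rescaled rows attains it. For M-matrices and $c\ge0$, the order is $\sqrt S$ for the best rescaled Fischer-Burmeister smoothing and $\ln m\,\ln S$ for the best componentwise smoothing. All lower bounds hold for convex $\theta$, whose Moreau envelope has $EL\le D^2/2$. No bound in terms of $m$ alone exists, even for $2\times2$ M-matrices.

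**Key words.** mathematical program with equilibrium constraints, P-matrix, M-matrix, smoothing, lower bound.

**AMS subject classifications.** 90C33, 90C25.

## 1 Introduction

We study the program

$$\begin{array}{ll}\text{minimize}& c^Ty\\ \text{subject to}& x\in X,\quad w=My+Nx+q\ge0,\quad y\ge0,\quad w^Ty=0,\end{array}\tag{1.1}$$

where $X\subseteq R^n$ and $M\in R^{m\times m}$ is a P-matrix. After scaling the rows we may assume that $M$ has unit diagonal. Put $A=I-M$. The complementarity conditions say that

$$y=r_+,\qquad r=Ay-Nx-q.\tag{1.2}$$

They determine $y(x)$ and $r(x)$ uniquely, so (1.1) amounts to minimizing $\theta(x)=c^Ty(x)$ over $X$.

Call a function on $R$ a *kernel* if it is convex, has a Lipschitz derivative, and differs from $t_+$ by a bounded function. A *componentwise smoothing* $\psi=(\psi_1,\dots,\psi_m)$ replaces $y_i=(r_i)_+$ by $y_i=\psi_i(r_i)$, with kernels that may depend on the row and on all the data. We write $y_\psi,r_\psi,\theta_\psi$ for the resulting functions. Two standard kernels [2, 9] are

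$$\psi_i(t)=\tfrac12\Big(t+\sqrt{t^2+4\mu_i^2}\Big)\qquad\text{and}\qquad\psi_i(t)=\mu_i\ln(1+e^{t/\mu_i}).$$

The first gives the smoothed Fischer-Burmeister condition $y_iw_i=\mu_i^2$, and we call it the *FB kernel*. Unequal parameters $\mu_i$ correspond to a common $\mu$ after a rescaling of the rows. The second is the *softplus kernel*.

Chen and Fukushima [3] showed that FB smoothing approximates $y(\cdot)$ uniformly within $O(\mu)$. They also showed that it preserves convexity when $M$ is triangular with nonpositive off-diagonal entries. We ask how far their approximation can be improved. Since the error can always be reduced at the expense of curvature, the quantity to study is the product of

$$E=\sup_x|\theta_\psi(x)-\theta(x)|\qquad\text{and}\qquad L=\sup_{x\ne x'}\frac{\|\nabla\theta_\psi(x)-\nabla\theta_\psi(x')\|}{\|x-x'\|}.$$

In the convex case, the standard iteration bound for an accelerated gradient method with accuracy $\varepsilon\approx E$ is proportional to $\sqrt{EL}/\varepsilon$ [1, 11].

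The natural unit for $EL$ is $D^2$, where $D$ is the diameter of the set of gradients attached to the $2^m$ complementary bases. For convex $\theta$, the Moreau envelope achieves $EL\le D^2/2$, but evaluating it requires solving an optimization problem in $x$. Section 2 defines a number $\sigma\ge1$ that adds up the sensitivities of the rows. For $S\ge m\ge3$, we prove that the best guarantee for $EL/D^2$ over instances with $\sigma\le S$ has the following order.

| | FB kernels, best $\mu_i$ | best kernels |
|---|---|---|
| P-matrix | $S$ | $S$ |
| M-matrix, $c\ge0$ | $\sqrt S$ | $\ln m\,\ln S$ |

For triangular matrices the same table holds with $S=m$.

Samakhoana and Grimmer characterized the optimal unrestricted smoothings of sublinear functions [15]. They also proved that smoothing the maximum function in the $\infty$-norm must lose a logarithm [16]. The Euclidean norm forces no such loss, so the losses above come from the componentwise form alone. Operation-by-operation smoothing has been analysed for sequential games [7], for dynamic programs [10], where the error bound is linear in the number of nodes, and for ReLU networks [8], where constants are propagated gate by gate. We know of no published lower bound on $EL$ that covers all componentwise smoothings of (1.2) and separates them from the Moreau envelope.

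Section 2 gives formulas for the error and curvature of $\theta_\psi$. Section 3 constructs the hard instances, and Section 4 proves the matching upper bounds. Section 5 applies the results to the convex class of [3].

As for notation, $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$th unit vector. Inequalities, maxima, absolute values and positive parts of vectors are taken entrywise. An M-matrix is a P-matrix with nonpositive off-diagonal entries.

## 2 Error and curvature of $\theta_\psi$

Let $p\in[0,1]^m$ and $P=\operatorname{diag}(p)$. The determinant of $I-PA$ is affine in each $p_i$ and equals a principal minor of $M$ at each vertex of the cube. Hence it is positive, and $(I-PA)^{-1}$ is uniformly bounded. These inverses also underlie the bounds in [3, 4]. The derivative of a kernel is nondecreasing with limits $0$ and $1$, so Hadamard's global inverse theorem [13] shows that $y_\psi$ is well defined and continuously differentiable.

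For $h\in R^n$ define

$$\lambda(p)=(I-A^TP)^{-1}c,\qquad\rho(p,h)=-(I-AP)^{-1}Nh,\qquad F(p,h)=c^TP\rho(p,h).$$

Thus $\lambda(p)^TH=c^Ty$ whenever $y=PAy+H$. For a second point $p'$, put $\rho'=\rho(p',h)$ and $v=(P'-P)\rho'$. Then $P'\rho'-P\rho=(I-PA)^{-1}v$, and so

$$\rho'-\rho=A(I-PA)^{-1}v,\qquad F(p',h)-F(p,h)=\lambda(p)^Tv.\tag{2.1}$$

With maxima over $p,p'\in[0,1]^m$ and $\|h\|=1$, set

$$D=\max\big(F(p',h)-F(p,h)\big),\qquad\Lambda_i=\max|\lambda_i(p)|,\qquad\Gamma_i=\max|\rho_i(p,h)|.$$

We assume $D>0$ and define

$$\sigma=\frac1D\sum_{i=1}^m\Lambda_i\Gamma_i.$$

By Cramer's rule, $\lambda_i$, $\rho_i$ and $F$ are linear fractional, hence monotone, in each $p_j$. Their extreme values are therefore attained at vertices. At a vertex $p$, the function $F(p,\cdot)$ is the linear part of $c^Ty$ for the corresponding complementary basis. If $N$ has full row rank, every basis occurs on an open set. In that case $D$ is the diameter of the set of gradients of $\theta$, and $\Gamma_i$ is the Lipschitz constant of $r_i(\cdot)$. For other $N$, the definitions also count bases that never occur.

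**Lemma 2.1** *For every $x$ there is $\bar p\in[0,1]^m$ such that*

$$\theta_\psi(x)-\theta(x)=\lambda(\bar p)^T\big(\psi(r(x))-r(x)_+\big).\tag{2.2}$$

*If $t=r_\psi(x)$, $p_i=\psi_i'(t_i)$ and every $\psi_i''(t_i)$ exists, then*

$$h^T\nabla^2\theta_\psi(x)h=\sum_i\lambda_i(p)\,\psi_i''(t_i)\,\rho_i(p,h)^2.\tag{2.3}$$

Proof: By the mean value theorem, $y_\psi-y=\bar PA(y_\psi-y)+\psi(r)-r_+$, which gives (2.2). The derivatives of $r_\psi$ and $\theta_\psi$ along $h$ are $\rho(p,h)$ and $F(p,h)$. By (2.1), $\partial F/\partial p_i=\lambda_i\rho_i$, so the chain rule gives (2.3). ∎

**Lemma 2.2** *We have $\sigma\ge1$. If $M$ is triangular, then $\sigma\le m$.*

Proof: The first claim follows from (2.1). For the second, we may assume that $M$ is lower triangular. Then $\rho_i$ depends only on $h$ and the $p_j$ with $j<i$, while $\lambda_i$ depends only on the $p_j$ with $j>i$. So $\Gamma_i$ and $\Lambda_i$ are attained simultaneously. Moving $p_i$ from $0$ to $1$ then changes $F$ by $\pm\Lambda_i\Gamma_i$, and hence $\Lambda_i\Gamma_i\le D$. ∎

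In the rest of this section, $M$ is an M-matrix and $c\ge0$. Then $A\ge0$ and $G=M^{-1}=\sum_kA^k$, so $0\le\lambda(p)\le G^Tc$. The function $\theta$ is convex by the least-element property [5]. Call $z$ *excessive* if $Mz\ge0$; such a vector is nonnegative. Put $\nu(p)=(I-P)\lambda(p)\ge0$. From $\lambda=c+A^TP\lambda$ we get

$$M^TP\lambda(p)=c-\nu(p),\qquad\text{so}\qquad\nu(p)^Tz\le c^Tz\quad\text{for excessive }z.\tag{2.4}$$

The next lemma is the classical domination principle.

**Lemma 2.3** *Let $z$ be excessive. If $MU$ vanishes outside an index set $B$ and $U\le z$ on $B$, then $U\le z$.*

Proof: The vector $d=(U-z)_+$ satisfies $d\le Ad$. Hence $d=GMd\le0$. ∎

Let $y^0(\cdot)$ be the solution function for $q=0$, and put $z(h)=y^0(h)+y^0(-h)$.

**Lemma 2.4** *Each $z_i(\cdot)$ is a seminorm, $z(h)$ is excessive, and*

$$|\rho(p,h)|\le z(h),\qquad c^Tz(h)\le D\|h\|.$$

*Moreover, $\sigma\le\operatorname{trace}G$.*

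Proof: From $y^0(h)\ge P(Ay^0(h)-Nh)$ we get $y^0(h)\ge P\rho(p,h)$, with equality at a suitable vertex $p$. Thus each $y_i^0$ is sublinear and $c^Ty^0(h)=\max_pF(p,h)$. This proves the seminorm property and the bound on $c^Tz(h)$. Adding the inequalities $My^0(\pm h)\pm Nh\ge0$ shows that $z(h)$ is excessive. Next,

$$\rho=AP\rho-Nh\le Ay^0(h)-Nh\le y^0(h)\le z(h),$$

and the same argument applies to $-h$. Finally, Lemma 2.3 with $B=\{i\}$ gives $(z_i(h)/G_{ii})Ge_i\le z(h)$. Multiplying by $c^T$ yields $\Lambda_i\Gamma_i\le G_{ii}D$. ∎

Since $c^Ty^0$ is the recession function of $\theta$, in this case $D$ is the diameter of the set of gradients of $\theta$ for every $N$.

## 3 Lower bounds

In this section $q=0$ and $N$ has full row rank. We can then prescribe $r(x)$ or $r_\psi(x)$ arbitrarily by choosing $x$. An instance can be padded to a larger order, without changing $E,L,D$ or $\sigma$, by adding rows $y_i=(\xi_i)_+$ with new variables $\xi_i$ and $c_i=0$.

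Call a kernel *centred* if $\psi_i(t)-t_+\to0$ as $|t|\to\infty$. A centred kernel satisfies $\psi_i(t)\ge t_+$ and $\psi_i(0)>0$.

**Lemma 3.1** *For every smoothing $\psi$ with constants $E$ and $L$, there is a centred smoothing $\tilde\psi$ with the same $L$ and with $\theta_{\tilde\psi}(0)\le2E$.*

Proof: Let $\alpha_i$ and $\beta_i$ be the limits of $\psi_i(t)-t_+$ at $-\infty$ and $+\infty$. The kernels $\tilde\psi_i(t)=\psi_i(t+\alpha_i-\beta_i)-\alpha_i$ are centred. Choose $x_0$ with $Nx_0=M\alpha-\beta$. Substitution gives $y_\psi(x)=\alpha+y_{\tilde\psi}(x+x_0)$. So $L$ is unchanged, and any two values of $\Delta(x)=\theta_{\tilde\psi}(x)-\theta(x-x_0)$ differ by at most $2E$.

Choose $\bar x$ such that $r(\bar x)\in\{-1,1\}^m$ lies in a closed orthant containing $r(-x_0)$. The positive part is additive on that orthant, so $\theta(t\bar x-x_0)=\theta(t\bar x)+\theta(-x_0)$ for $t\ge0$. By (2.2), $\theta_{\tilde\psi}(t\bar x)-\theta(t\bar x)\to0$ as $t\to\infty$. Hence $\Delta(0)-\Delta(t\bar x)\to\theta_{\tilde\psi}(0)$. ∎

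**Lemma 3.2** *Suppose that $\lambda\ge0$ on $[0,1]^m$. Let $\mathcal I$ be an index set, and let $p\in[0,1]^m$ satisfy $p_i=\psi_i'(t_i)$ for $i\in\mathcal I$, where $\psi_i''(t_i)$ exists. Then*

$$\sum_{i\in\mathcal I}\lambda_i(p)\psi_i''(t_i)\rho_i(p,h)^2\le L\|h\|^2.$$

Proof: For $i\notin\mathcal I$, choose $t_i$ at which $\psi_i''$ exists and $\psi_i'(t_i)$ is arbitrarily close to $p_i$. Take $x$ with $r_\psi(x)=t$. In (2.3), drop the nonnegative terms with $i\notin\mathcal I$ and pass to the limit. ∎

**Theorem 3.1** *There are instances with convex $\theta$ that have the following properties.*

1. *For any $m\ge1$: $M$ is a triangular P-matrix, and every componentwise smoothing has $EL\ge mD^2/128$.*
2. *For any $m\ge3$ and $S\ge3$: $M$ is a P-matrix, $\sigma\le S$, and every componentwise smoothing has $EL\ge SD^2/96$.*

Proof: By Lemma 3.1 we may work with centred kernels and the inequality $\theta_\psi(0)\le2E$. If a centred kernel has $\psi_i''\le L$ almost everywhere, then

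$$\psi_i(t)\ge\frac t2+\frac1{8L}.\tag{3.1}$$

Indeed, $\varphi(t)=\psi_i(t)-t/2\ge|t|/2$, so $a\le\varphi(t+a)+\varphi(t-a)\le2\varphi(t)+La^2$. Now take $a=1/(2L)$.

1\. Let $x=(u,\xi)\in R\times R^m$, let $c=(1,\dots,1)^T$, and define

$$V_{-1}=0,\qquad V_0=u,\qquad V_k=V_{k-2}+y_k,\qquad r_k=V_{k-1}-V_{k-2}+\xi_k/\sqrt m.$$

This is (1.2) for the lower triangular matrix with $M_{kj}=(-1)^{k-j}$, $j\le k$. We have

$$V_k=\max(V_{k-2},\,V_{k-1}+\xi_k/\sqrt m),\qquad\theta=V_m+V_{m-1}-u,$$

so $\theta$ is convex. Each linear piece of $V_k$ has $u$-coefficient in $[0,1]$ and $\xi_j$-coefficients in $[0,1/\sqrt m]$. Hence $D^2\le8$.

At $x=0$, the equation $y=PAy+H$ reads $V_k=(1-p_k)V_{k-2}+p_kV_{k-1}+H_k$. This shows that $\lambda(p)\ge0$. If $p_j=0$ for $j\ne k$ and $h$ is the unit vector of $u$, then $\lambda_k=1$ and $\rho_k=\pm1$. Lemma 3.2 gives $\psi_k''\le L$. By (3.1), the smoothed recursion at $x=0$ satisfies

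$$V_k+\tfrac12V_{k-1}\ge V_{k-1}+\tfrac12V_{k-2}+\frac1{8L},\qquad V_k\ge0.$$

Therefore $2E\ge\theta_\psi(0)\ge m/(8L)$.

2\. By padding we may take $m=3$. Put $\delta=3/S$, $\beta=1-\delta$, $\theta=y_1+y_3$ and

$$r_1=y_2-y_3+x_1,\qquad r_2=\beta(y_1+y_3)-x_1+\delta x_2,\qquad r_3=\beta y_1/\delta+x_3.$$

The principal minors of order two are $\delta,1/\delta,1$, and $\det M=1$. So $M$ is a P-matrix. Since $\delta w_3=y_3-\beta\theta-\delta x_3$, the three rows say that

$$\theta=\max(x_1+y_2,\,y_3),\qquad x_1+y_2=\max(x_1,\,\beta\theta+\delta x_2),\qquad y_3=(\beta\theta+\delta x_3)_+.$$

It follows that $\theta=\max(0,x_1,x_2,x_3)$ and $D=\sqrt2$.

Each of $r_1$, $r_2$ and $\delta r_3=(\beta\theta+\delta x_3)-\beta y_3$ is a difference of two functions with gradients in $\operatorname{co}\{0,e_1,e_2,e_3\}$. Thus $\Gamma\le\sqrt2\,(1,1,1/\delta)$. At the vertices of the cube, $\lambda$ takes the values

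$$(1,1,0),\qquad(1/\delta,1/\delta,0),\qquad(1,0,1),\qquad(1/\delta,0,1).$$

Hence $\lambda\ge0$ and $\sigma\le3/\delta=S$.

Lemma 3.2 with $p_2=p_3=0$ and $h=e_1$ gives $\psi_1''\le L$. At $x=0$, the inequalities $y_i\ge r_i$ for the smoothed solution give $y_2,y_3\ge\beta\theta_\psi(0)$. By (3.1),

$$\theta_\psi(0)\ge\frac{y_2+y_3}2+\frac1{8L}\ge\beta\theta_\psi(0)+\frac1{8L}.$$

So $2E\ge1/(8L\delta)$, which is the assertion. ∎

For M-matrices the loss is smaller, and it depends on the kernel.

**Theorem 3.2** *Let $2\le m\le S$. For each statement below there is an instance of order $m$, with an M-matrix, $c\ge0$ and $\sigma\le S$, for which it holds. The matrix is triangular when $S=m$.*

1. *Every choice of FB kernels has $EL\ge\sqrt S\,D^2/2200$.*
2. *Every componentwise smoothing has $EL\ge4\cdot10^{-6}\,(\ln m)(\ln S)\,D^2$.*

Proof: *The instance.* Put $\delta=m/S$, and let $K,l\ge1$ be integers with $K^2(l+1)\le m$. Apart from padding, the rows are indexed by $(j,k,v)$ with $1\le j,k\le K$ and $0\le v\le l$. We refer to chain $j$ and block $(j,k)$. Define $A$ and $c$ by

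$$(Ay)_{jk0}=(1-\delta)y_{jkl}+\delta y_{j,k-1,l},\qquad(Ay)_{jkv}=y_{j,k,v-1}\quad(v\ge1),\qquad c^Ty=\frac1K\sum_jy_{jKl},$$

where $y_{j0l}=0$. Each block is a cycle of weight $1-\delta$, and there are no other cycles. So $M$ is an M-matrix with $G_{ii}=1/\delta$, and it is triangular if $\delta=1$. Lemma 2.4 gives $\sigma\le S$.

Let $\omega_{jk}=\sqrt{K/d_{jk}}$, where $d_{jk}\in\{1,\dots,K\}$ is congruent to $j-k$ modulo $K$. These are discrete translates of $t^{-1/2}$, the usual example of a function in weak $L^2$ but not in $L^2$. The variables are $x=(u,\xi)$, with $u\in R^K$ and one entry of $\xi$ for each row. Set $Nx=Mg(x)$, where

$$g(x)_{jk0}=\xi_{jk0},\qquad g(x)_{jkv}=\xi_{jkv}+\omega_{jk}u_k\quad(v\ge1).$$

*The diameter.* By (2.4), $F(p,h)=-\lambda^TPNh=(\nu(p)-c)^Tg(h)$. The indicator vector of a chain is excessive, so the entries of $\nu(p)$ in that chain sum to at most $1/K$. For $h=(u,\xi)$ this gives

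$$|\nu(p)^Tg(h)|\le\|\xi\|+\frac1K\sum_j\max_k\omega_{jk}|u_k|.$$

The fraction of indices $j$ with $\max_k\omega_{jk}|u_k|>t$ is at most $\min(1,\sum_ku_k^2/t^2)$. Integrating over $t$ bounds the last average by $2\|u\|$. Hence $D^2\le20$.

*The error.* As before, we take the kernels centred and use $\theta_\psi(0)\le2E$. Let $y=y_\psi(0)$, $r=Ay$ and $Y_j=y_{jKl}$, so that $\theta_\psi(0)=K^{-1}\sum_jY_j$. Within a block we omit the indices $j,k$. The function $\eta_v(t)=\psi_v(t)-t$ is nonnegative, convex and nonincreasing. Put $s_v=-\eta_v'=1-\psi_v'$. Telescoping gives

$$\sum_{v=0}^l\eta_v(r_v)=y_l-r_0=\delta(y_{jkl}-y_{j,k-1,l}).$$

So $y_{jkl}$ is nondecreasing in $k$, and $0\le r_v\le y_v\le Y_j$. Consequently

$$0<\psi_v(0)\le Y_j,\qquad\sum_{v=1}^l\eta_v(Y_j)\le\delta Y_j.\tag{3.2}$$

*The curvature.* For block $(j,k)$, let $\Phi_{jk}$ be the supremum of $d^{-1}\sum_{v\in\mathcal I}\psi_v''(t_v)$. The supremum is over $d\in[\delta,1]$, sets $\mathcal I\subseteq\{1,\dots,l\}$, and points $t_v$ of twice differentiability with $\sum_{v\in\mathcal I}s_v(t_v)\le d/2$. We claim that

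$$L\ge\frac2{27K}\sum_j\omega_{jk}^2\Phi_{jk}\qquad\text{for every }k.\tag{3.3}$$

Fix $k$, let $h$ be the unit vector of $u_k$, and make an admissible choice of $d,\mathcal I,t_v$ for each $j$. In block $(j,k)$, set $p_v=\psi_v'(t_v)$ for $v\in\mathcal I$, and choose $p_0$ so that $\beta:=(1-\delta)p_0=1-d$. Set all other entries of $p$ to $1$. With $\pi=p_1\cdots p_l$ we have $\pi\ge1-d/2\ge1/2$ and $1-\beta\pi\le3d/2$.

In the equation $\lambda=c+A^TP\lambda$, each later block passes on the weight $1/K$ unchanged. In block $(j,k)$ we therefore get

$$\lambda_v=\frac{p_{v+1}\cdots p_l}{K(1-\beta\pi)}.$$

The vector $V=P\rho+g(h)$ satisfies $V=PAV+(I-P)g(h)$ and $\rho=AV-g(h)$. It vanishes on earlier blocks. In block $(j,k)$ it satisfies $V_0=\beta V_l$ and $\omega_{jk}-V_v=p_v(\omega_{jk}-V_{v-1})$. Solving these equations gives

$$\rho_v=-\omega_{jk}\,\frac{d\;p_1\cdots p_{v-1}}{1-\beta\pi}\qquad(v\ge1).$$

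Thus

$$\lambda_v\rho_v^2\ge\frac{\omega_{jk}^2\pi^2d^2}{K(1-\beta\pi)^3}\ge\frac{2\omega_{jk}^2}{27Kd},$$

and (3.3) follows from Lemma 3.2.

*Statement 1.* Take $K=1$ and $l=m-1$. FB kernels are already centred, so $Y:=Y_1=\theta_\psi(0)\le E$. By (3.2), $\mu_v=\psi_v(0)\le Y$, and hence $\eta_v(Y)=\mu_v^2/\psi_v(Y)\ge\mu_v^2/(2Y)$. By (3.2) again, some $v\ge1$ has

$$\mu_v^2\le2\delta Y^2/l\le4E^2/S.$$

The choice $\mathcal I=\{v\}$, $t_v=0$, $d=1$ gives $\Phi_{11}\ge1/(4\mu_v)$. Now (3.3) yields $EL\ge\sqrt S/108$, and $D^2\le20$ completes the proof.

*Statement 2.* We first show that

$$\Phi_{jk}\ge\frac{\ln(2l/\delta)}{28Y_j}.\tag{3.4}$$

Write $Y=Y_j$, and choose $\tau_v$ with $s_v(\tau_v)=1/2$. Convexity gives $\psi_v(0)\ge-\tau_v/2$ and $\eta_v(Y)\ge4Ys_v(5Y)$. By (3.2), $\tau_v\ge-2Y$ and $\sum_{v\ge1}s_v(5Y)\le\delta/4$. So the nonincreasing Lipschitz function

$$T(t)=\sum_{v=1}^ls_v(\tau_v+t)$$

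has $T(0)=l/2$ and $T(7Y)\le\delta/4$. Consider $\ln T$ up to the first point where $T=\delta/4$. There must be a $t>0$ at which all the second derivatives exist, $T(t)\ge\delta/4$, and

$$\sum_{v=1}^l\psi_v''(\tau_v+t)\ge\frac{\ln(2l/\delta)}{7Y}\,T(t).\tag{3.5}$$

Put $t_v=\tau_v+t$. If $T(t)\le1/2$, take $\mathcal I=\{1,\dots,l\}$ and $d=\max(\delta,2T(t))\le4T(t)$.

Otherwise, partition $\{1,\dots,l\}$ into the fewest sets on each of which $\sum s_v(t_v)\le1/2$. This is possible because every term is at most $1/2$. There are at least two sets, and any two together have sum above $1/2$, so there are fewer than $4T(t)$ sets. Take $d=1$ and let $\mathcal I$ be the set that contributes most to (3.5). In both cases (3.4) follows.

Now average (3.3) over $k$. We have $K^{-1}\sum_k\omega_{jk}^2=H_K:=1+\frac12+\dots+\frac1K$. By convexity, $K^{-1}\sum_jY_j^{-1}\ge1/(2E)$. Hence

$$EL\ge H_K\ln(2l/\delta)/756.$$

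Choose $K=\lfloor(m/2)^{1/4}\rfloor$ and $l=\lfloor m/K^2\rfloor-1\ge\max(1,\sqrt{2m}/3)$. Then $H_K\ge\max(1,\frac14\ln\frac m2)\ge\frac15\ln m$. Also $2l/\delta\ge\max(2,\sqrt{8S/9})$, so $(2l/\delta)^3\ge S$. Thus $EL\ge(\ln m)(\ln S)/11340$, and $D^2\le20$ gives the result. ∎

## 4 Upper bounds

For the two standard kernels, with $p=\psi_i'(t)$, direct calculation gives the following.

| kernel | $\mu_i\psi_i''(t)$ | $(\psi_i(t)-pt)/\mu_i$ |
|---|---|---|
| FB | $2(p(1-p))^{3/2}\le\frac23\min(p,1-p)$ | $2\sqrt{p(1-p)}$ |
| softplus | $p(1-p)$ | $-p\ln p-(1-p)\ln(1-p)$ |

A row with $\Gamma_i=0$ contributes nothing to (2.3). We give it a parameter so small that its error is absorbed by the slack in the constants below, and we omit it from the sums. In this section $N$ and $q$ are arbitrary.

Estimating the terms of (2.3) one by one can lose a factor $m$. The next inequality avoids this loss.

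**Lemma 4.1** *For every P-matrix, every $p\in[0,1]^m$ and $\|h\|=1$,*

$$Q:=\sum_i\min(p_i,1-p_i)\,|\lambda_i(p)|\,\frac{\rho_i(p,h)^2}{\Gamma_i}\le D.$$

Proof: All sums below run over the set $\mathcal I$ of nonzero terms of $Q$. Put $\kappa_i=\min(p_i,1-p_i)$, $a_i=\kappa_i|\lambda_i|$ and $\beta_i=\rho_i/\Gamma_i$. Let $\mathcal B\subseteq[0,1]^m$ be the box of points $p'$ with $|p_i'-p_i|\le\kappa_i$ on $\mathcal I$ and $p_i'=p_i$ elsewhere.

By (2.1), there is a fixed vector $\zeta$ such that $\sum a_i\beta_i\rho_i'=Q+\zeta^Tv$ for all $p'\in\mathcal B$. Put $s_i=-\zeta_i/\lambda_i$. For every real $s$,

$$\sum a_i\beta_i\rho_i'+s\big(F(p',h)-F(p,h)\big)=Q+\sum(s-s_i)\lambda_i\rho_i'\,(p_i'-p_i).\tag{4.1}$$

Fix $s$. Let $f_i(p')=(s-s_i)\lambda_i\rho_i(p',h)$ on $\mathcal I$, and let $f_i=0$ elsewhere. By Brouwer's theorem, the map that projects $p'+f(p')$ onto $\mathcal B$ has a fixed point. At that point $f_i(p')(p_i'-p_i)=\kappa_i|f_i(p')|$, so the last sum in (4.1) equals $\sum a_i|s-s_i||\rho_i'|$. Hence

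$$Q-|s|D\le\sum a_i\big(|\beta_i|-|s-s_i|\big)|\rho_i'|\le\sum a_i\Gamma_i\big(|\beta_i|-|s-s_i|\big)_+.$$

The last expression is nonnegative and does not involve $p'$. Integrating over $|s|\le Q/D$ gives $Q^2/D\le\sum a_i\Gamma_i\beta_i^2=Q$. ∎

**Theorem 4.1** *Let $M$ be a P-matrix and let $c$ be arbitrary. For every $\varepsilon>0$ there are FB kernels with $E\le\varepsilon$ and $L\le\sigma D^2/\varepsilon$.*

Proof: Take $\mu_i=\mu\Gamma_i$. Since $0\le\psi_i(t)-t_+\le\mu_i$, (2.2) gives $E\le\mu\sigma D$. By (2.3) and Lemma 4.1, $L\le2D/(3\mu)$. Choose $\mu=2\varepsilon/(3\sigma D)$. ∎

From now on $M$ is an M-matrix and $c\ge0$. We scale $c$ so that $D=1$, which leaves $\sigma$ unchanged.

For $v\ge0$, the excessive vectors above $v$ form a closed set that contains $Gv$ and is stable under minima. It therefore has a least element $\operatorname{env}(v)$. The map $\operatorname{env}$ is monotone and sublinear. Moreover,

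$$(M\operatorname{env}(v))_i=0\qquad\text{whenever }v_i=0.\tag{4.2}$$

Indeed, a positive value would force $\operatorname{env}(v)_i>0$, and this entry could then be lowered.

We shall choose the parameters by a change of density. For $M=I$, Lemma 4.3 below is a form of the weak-$L^2$ factorization theorem of Nikishin [12]; see also Pisier [14]. The use of random signs comes from that theory. The next lemma lets us pass to general M-matrices.

**Lemma 4.2** *Let $Z_1,\dots,Z_J$ be excessive. Put $W=\operatorname{env}(\max_kZ_k)$ and $W_k=\operatorname{env}(\max_{j\ne k}Z_j)$, where an empty maximum is $0$. Then*

$$\sum_k\operatorname{env}\big((Z_k-2W_k)_+\big)\le4W.$$

Proof: Let $U_k$ be the $k$th term, let $U=\sum_kU_k$, and let $B_k$ be the set of indices where $Z_k>2W_k$. By (4.2), $MU_k$ vanishes outside $B_k$. Since $U_k\le Z_k\le W$, there is a least $C\ge0$ with $U\le CW$.

On $B_j$ we have $W\le Z_j+W_j\le\frac32Z_j$. So for $j\ne k$,

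$$U-U_k\le\tfrac32CZ_j\le\tfrac32CW_k\qquad\text{on }B_j.$$

By Lemma 2.3, $U-U_k\le\frac32CW_k$ everywhere. On $B_k$ this gives $U\le Z_k+\frac34CZ_k\le(1+\frac34C)W$. This holds for every $k$, so by Lemma 2.3 the bound $U\le(1+\frac34C)W$ holds everywhere. Thus $C\le1+\frac34C$. ∎

**Lemma 4.3** *There is an excessive vector $a$ with $c^Ta\le1$ such that*

$$c^T\operatorname{env}\big((z(h)-2a)_+\big)\le6\|h\|^2\qquad\text{for all }h.$$

Proof: The left side is at most $c^Tz(h)\le\|h\|$, so only $0<\|h\|\le1$ matters. Let $\mathcal A$ be the compact convex set of excessive $a$ with $c^Ta\le1$ and $a\le\operatorname{env}(\sup_{\|h\|\le1}z(h))$. The left side is convex and continuous in $a$. By the minimax theorem [6], it suffices to find, for each finitely supported random $h$, an $a\in\mathcal A$ that satisfies the inequality in expectation.

Put $s=\mathbb E\|h\|^2\le1$ and $J=\lfloor1/s\rfloor\ge1/(2s)$. Take independent copies $h_1,\dots,h_J$ of $h$, apply Lemma 4.2 to $Z_k=z(h_k)$, and set $a=\mathbb EW$.

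The average of $z(\sum_k\pm h_k)$ over all signs is excessive. It dominates every $Z_k$, because each $z_i$ is a seminorm. So it dominates $W$, and Lemma 2.4 gives $c^TW\le(\sum_k\|h_k\|^2)^{1/2}$. Hence $c^Ta\le\sqrt{Js}\le1$, and $a\in\mathcal A$.

The vector $W_1$ is independent of $h_1$, and $\mathbb EW_1\le a$. By Jensen's inequality, symmetry and Lemma 4.2,

$$\mathbb E\,c^T\operatorname{env}\big((Z_1-2a)_+\big)\le\mathbb E\,c^T\operatorname{env}\big((Z_1-2W_1)_+\big)\le\frac{4c^Ta}J\le4\sqrt{s/J}\le6s.\qquad∎$$

**Theorem 4.2** *Let $M$ be an M-matrix, $c\ge0$ and $\varepsilon>0$.*

1. *There are FB kernels with $E\le\varepsilon$ and $L\le26\sqrt\sigma\,D^2/\varepsilon$.*
2. *There are softplus kernels with $E\le\varepsilon$ and $L\le36(1+\ln m)(1+\ln\sigma)D^2/\varepsilon$.*

Proof: Let $D=1$, take $a$ from Lemma 4.3, and put $b=2a+\Gamma/m$. Let $\|h\|=1$. By (2.4) and Lemma 2.4, $\nu^Tz(h)\le1$, and so $\nu_i\Gamma_i\le1$ for each $i$. Applying Lemma 4.3 to $h/t$ and using (2.4), we obtain, for all $p$ and $t>0$,

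$$\nu^Tb\le3,\qquad|\rho|\le mb,\qquad\nu^T(|\rho|-tb)_+\le\min(1,6/t).$$

For $\alpha>1$ we have $|\rho_i|^\alpha b_i^{1-\alpha}=\alpha(\alpha-1)\int_0^m(|\rho_i|-tb_i)_+\,t^{\alpha-2}dt$. Taking $\alpha=3/2$ and $\alpha=2$ gives

$$\sum_i\nu_i\frac{|\rho_i|^{3/2}}{b_i^{1/2}}\le3\sqrt6,\qquad\sum_i\nu_i\frac{\rho_i^2}{b_i}\le2+12\ln m.\tag{4.3}$$

To bound the error at $x$, let $p=\psi'(r_\psi)$ and $H=y_\psi-Pr_\psi$. Since $y\ge Pr$, we have $(I-PA)(y_\psi-y)\le H$. Together with (2.2) and $\lambda\ge0$, this yields

$$0\le\theta_\psi(x)-\theta(x)\le\lambda(p)^TH.\tag{4.4}$$

1\. Take $\mu_i=\mu\sqrt{b_i\Gamma_i}$. By (4.4) and the Cauchy-Schwarz inequality,

$$\theta_\psi-\theta\le2\mu\,(\nu^Tb)^{1/2}(\lambda^T\Gamma)^{1/2}\le2\mu\sqrt{3\sigma}.$$

Since $\lambda_i\psi_i''\le\nu_i/\mu_i$ and $|\rho_i|\le\Gamma_i$, (2.3) and (4.3) give $L\le3\sqrt6/\mu$. The product of the two bounds is less than $26\sqrt\sigma$.

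2\. Take $\mu_i=\mu\min(b_i,\Gamma_i)$. With $s=1-p_i$, the inequality $\ln t\le t-1$ gives $-p_i\ln p_i\le s$ and $-s\ln s\le s\ln\sigma+1/\sigma-s$. So (4.4) yields

$$\theta_\psi-\theta\le\mu\big(\nu^Tb\,\ln\sigma+\lambda^T\Gamma/\sigma\big)\le\mu(1+3\ln\sigma).$$

By (2.3) and (4.3),

$$\mu\,h^T\nabla^2\theta_\psi h\le\sum_i\nu_i\rho_i^2/b_i+\nu^T|\rho|\le3+12\ln m.$$

In both cases a suitable choice of $\mu$ finishes the proof. ∎

## 5 An application

Consider the class in [3, Lemma 2.4], where $M$ is triangular with nonpositive off-diagonal entries, and let the objective be $c^Ty$ with $c\ge0$. Here $\sigma\le m$. By Theorems 3.2 and 4.2, the smoothing used in [3] has worst-case ratio $EL/D^2$ of order $\sqrt m$ after the best rescaling of the rows. Changing the kernel reduces the order to $\ln^2m$, and no choice of kernels reduces it further.

Both hypotheses on $M$ matter, even when $\theta$ remains convex. Without the sign condition, the order becomes $m$ for FB kernels and for the best kernels alike. Without triangularity, the ratio is unbounded for fixed $m$. It grows like $\ln S$ for M-matrices of order two and like $S$ for P-matrices of order three.

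These effects are visible near a single point. For $q=0$, the kernels $\mu\psi_i(t/\mu)$ produce the function $\mu\theta_\psi(x/\mu)$. As $\mu\downarrow0$, the product $EL$ measured on any fixed neighbourhood of the origin therefore tends to its global value.

The lower bounds concern the given complementarity system. They do not exclude gains from reformulating it, and they are not iteration lower bounds for arbitrary algorithms. The upper bounds show that good parameters exist; we do not claim that these parameters can be computed efficiently.

## References

[1] A. Beck and M. Teboulle, Smoothing and first order methods: a unified framework, SIAM J. Optim., 22 (2012), 557–580.

[2] C. Chen and O.L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, Comp. Optim. Appl., 5 (1996), 97–138.

[3] X. Chen and M. Fukushima, A smoothing method for a mathematical program with P-matrix linear complementarity constraints, Comp. Optim. Appl., 27 (2004), 223–246. We refer to the manuscript of June 5, 2001.

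[4] X. Chen and S. Xiang, Perturbation bounds of P-matrix linear complementarity problems, SIAM J. Optim., 18 (2007), 1250–1265.

[5] R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem, Academic Press, New York, NY, 1992.

[6] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A., 39 (1953), 42–47.

[7] S. Hoda, A. Gilpin, J. Peña and T. Sandholm, Smoothing techniques for computing Nash equilibria of sequential games, Math. Oper. Res., 35 (2010), 494–512.

[8] M.I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, Deterministic nonsmooth nonconvex optimization, arXiv:2302.08300, 2023.

[9] C. Kanzow, Some noninterior continuation methods for linear complementarity problems, SIAM J. Matrix Analysis Appl., 17 (1996), 851–868.

[10] A. Mensch and M. Blondel, Differentiable dynamic programming for structured prediction and attention, arXiv:1802.03676, 2018.

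[11] Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Programming, 103 (2005), 127–152.

[12] E.M. Nikishin, Resonance theorems and superlinear operators, Russian Math. Surveys, 25:6 (1970), 125–187.

[13] J.M. Ortega and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, NY, 1970.

[14] G. Pisier, Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations, Math. Ann., 276 (1986), 105–136.

[15] T. Samakhoana and B. Grimmer, The optimal smoothings of sublinear functions and convex cones, arXiv:2508.06681, 2025.

[16] T. Samakhoana and B. Grimmer, An elementary proof of the near optimality of LogSumExp smoothing, arXiv:2512.10825, 2025.
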